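# Alignment Strength Matrices for Graphs: Indefiniteness and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $k$ graphs are matched pair by pair, their alignment strengths form a $k\times k$ matrix that invites reading as a correlation matrix. We prove that its least eigenvalue is at least $-k/8$, and that this is sharp. For graphs of density one half, we identify the limiting matrices as a convex body that linear programs approximate to any accuracy. Nonetheless, for every large fixed $k$, with or without the density restriction, it is undecidable whether a given rational matrix is such a limit, and no finite system of polynomial inequalities describes the limits.

## 1 Overview

Let $G$ and $H$ be graphs on the vertex set $[n]$. Throughout, graphs are neither edgeless nor complete. Write $\Pi_n$ for the bijections of $[n]$, and $d(G,H,\phi)$ for the number of vertex pairs whose adjacency in $G$ differs from that of their image in $H$ under $\phi$. Fishkind, Meng, Sun, Priebe and Lyzinski [6] defined the *alignment strength*
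$$\mathfrak{str}(G,H,\phi):=1-\frac{d(G,H,\phi)}{\frac1{n!}\sum_{\phi'\in\Pi_n}d(G,H,\phi')}.$$
They proved that, for correlated Bernoulli graphs, the strength of the natural alignment is asymptotically the total correlation $\varrho_T$. When no alignment is known, they proposed measuring similarity by
$$S(G,H):=\max_{\phi\in\Pi_n}\mathfrak{str}(G,H,\phi)\in[0,1].$$

Now take $k$ graphs $G_1,\dots,G_k$ on $[n]$, and call $[S(G_a,G_b)]_{a,b\in[k]}$ their *strength matrix*. If $S$ is a correlation for graphs, this is their correlation matrix. We ask which matrices occur.

Under one common alignment the answer is classical. The matrix is positive semidefinite, and at density $\frac12$ the possibilities fill out the cut polytope of correlation matrices of random signs. Under graph matching each entry has its own bijection, and the answer is very different.

The paper is arranged as follows.

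In Section 2 we define the closure $\mathcal A_k$ of the set of strength matrices, and its density-$\frac12$ part $\mathcal K_k$.

In Section 3 we characterize $\mathcal K_k$. It consists of the matrices of maximal correlations of $k$ sign-valued functions under an arbitrary measure-preserving group action. It is convex, and the $L$th of an explicit sequence of polytopes approximates it to within $(\log L)/L$, for every $k$ (Theorem 3).

In Section 4 we show that no strength matrix has an eigenvalue below $-k/8$, and that $\mathcal K_k$ attains this value for $k=16,24,32,\dots$ (Theorem 5).

Sections 5 and 6 contain the main result. For all large fixed $k$, membership in $\mathcal K_k$ and in $\mathcal A_k$ is undecidable, and neither set is semialgebraic (Theorems 7 and 9). Related work is discussed in Section 7.

## 2 Setting: strength matrices and alignment systems

Encode $G$ by the vector $x_G$ on vertex pairs that is $1$ on edges and $-1$ on nonedges. Let $\langle\cdot,\cdot\rangle$ be the inner product averaged over pairs, and let $m_G$ be the mean of $x_G$. Lemma 1 of [6] can be written
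$$\mathfrak{str}(G,H,\phi)=\frac{\langle x_G,x_H\circ\phi\rangle-m_Gm_H}{1-m_Gm_H}.\tag{1}$$

Let $\mathcal A_k$ be the set of limits of strength matrices of $k$ graphs, with $n$ unrestricted. Let $\mathcal K_k\subseteq\mathcal A_k$ be the set of limits along sequences in which all $k$ densities tend to $\frac12$. Both sets are compact.

An *alignment system* consists of a probability space $\Omega$, a group $\Gamma$ acting on the right by measure-preserving bijections, and measurable functions $f_1,\dots,f_k:\Omega\to\{\pm1\}$. Write $f^g(\omega):=f(\omega g)$ and $c_{ab}(g):=\mathbb E[f_af_b^g]$. The *profile* of the system is the matrix
$$R_{ab}:=\max\Big\{0,\ \sup_{g\in\Gamma}c_{ab}(g)\Big\}.$$
Replacing any $f_a$ by a translate $f_a^g$ does not change the profile.

Finite portions of systems are described as follows. Let $F$ be the free group on generators $t_{ab}$, $a<b$, and let $B_L$ be its set of words of length at most $L$. A *pattern* is a map $\xi:B_L\to\{\pm1\}^k$. A distribution $\nu$ on patterns is *consistent* if, for each generator $t$, the families $(\xi(tw))_w$ and $(\xi(w))_w$ have the same law, where $w$ ranges over the words with $w,tw\in B_L$. Put
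$$c^\nu_{ab}(w):=\mathbb E_\nu[\xi_a(1)\xi_b(w)].$$
If we let each $t_{ab}$ act on a system as some element of $\Gamma$, then $\xi_a(w)=f_a(\omega w)$ has a consistent distribution.

Let $\mathcal K_k^L$ be the set of nonnegative symmetric matrices $R$ with unit diagonal for which some consistent $\nu$ satisfies
$$c^\nu_{ab}(w)\le c^\nu_{ab}(t_{ab})=R_{ab}\qquad\text{for all }a<b\text{ and }w\in B_L.$$
This is a rational polytope, given by an explicit linear program. We always take $L\ge3$, and we put $\varepsilon_L:=(\log L)/L$.

## 3 Graph matching realizes every alignment system, asymptotically

**Lemma 1.** *If $\Omega$ and $\Gamma$ are finite, then the profile $R$ belongs to $\mathcal K_k$.*

**Proof:** Multiply all the $f_a$ by one independent fair sign fixed by $\Gamma$. This preserves every $c_{ab}(g)$ and gives $\mathbb Ef_a=0$.

Use the vertex set $[N]\times\Gamma$, of size $n=N|\Gamma|$, with $\Gamma$ acting on the second coordinate. Call a pair of vertices *regular* if their first coordinates differ. All but $O(n)$ pairs are regular, and $\Gamma$ acts freely on the regular pairs. Independently for each orbit, choose a representative $e$, draw $\omega(e)$ from $\Omega$, and set $\omega(eg):=\omega(e)g$. Let the edges of $G_a$ be the regular pairs $e$ with $f_a(\omega(e))=1$.

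Fix any bijection $\phi$, and suppose $e$ and $\phi(e)$ are regular. Then $\mathbb E[x_{G_a}(e)x_{G_b}(\phi(e))]$ equals $c_{ab}(g)$ if $\phi(e)=eg$, and equals $0$ if the two pairs lie in different orbits. Hence
$$\mathbb E\langle x_{G_a},x_{G_b}\circ\phi\rangle\le R_{ab}+O(1/n).$$
When $\phi$ is the action of $g$, this expectation is $c_{ab}(g)+O(1/n)$.

Each of the $O(n^2)$ draws affects the inner product by $O(n^{-2})$. By the bounded differences inequality, a deviation of $n^{-1/4}$ from the mean has probability at most $2e^{-cn^{3/2}}$, where $c>0$ depends only on $|\Gamma|$. The same bound holds for each $m_{G_a}$. A union bound over all $n!$ bijections, together with (1) and $S\ge0$, shows that $m_{G_a}\to0$ and $S(G_a,G_b)\to R_{ab}$ in probability. ∎

**Lemma 2.** *For each consistent $\nu$ there is $R\in\mathcal K_k$ such that, for all $a<b$,*
$$c^\nu_{ab}(t_{ab})-\varepsilon_L\le R_{ab}\le\max\Big\{\varepsilon_L,\ \max_{w\in B_L}c^\nu_{ab}(w)\Big\}.$$

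**Proof:** The consistent distributions form a rational polytope and $\mathcal K_k$ is compact, so we may assume that $\nu$ is rational. Take a finite set $\Omega_1$, with uniform measure, whose points $\omega$ carry patterns $\xi^\omega$ in the proportions $\nu$. By consistency, for each generator $t$ there is a permutation $\omega\mapsto\omega t$ of $\Omega_1$ with
$$\xi^{\omega t}(w)=\xi^\omega(tw)\qquad\text{whenever }w,tw\in B_L.$$
The same relation then holds for $t^{-1}$. Induction on length gives $\xi^{\omega w}(1)=\xi^\omega(w)$ for $w\in B_L$. So the functions $f_a(\omega):=\xi^\omega_a(1)$ satisfy $c_{ab}(w)=c^\nu_{ab}(w)$ on $B_L$.

It remains to suppress the correlations at long words. Let $\Gamma_1$ be the finite group of permutations of $\Omega_1$ induced by $F$. Its Cayley graph has an edge $(\gamma,t)$ from $\gamma$ to $\gamma t$ for each generator $t$. Let $\Omega_2$ consist of triples $(\gamma,\eta,s)$ with independent entries: $\gamma$ is uniform in $\Gamma_1$, the $\eta_{\gamma',t}$ are independent signs of mean $\theta:=1-\varepsilon_L$, and $s$ is a fair sign. The rule
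$$(\gamma,\eta,s)t:=(\gamma t,\ \eta,\ s\,\eta_{\gamma,t})$$
defines a measure-preserving action of $F$.

We have $\chi(w):=\mathbb E[s\,s^w]=\theta^{o(w)}$, where $o(w)$ counts the Cayley edges traversed an odd number of times by a walk spelling $w$. These edges contain a path between the ends of the walk. Thus either $w$ acts on $\Omega_1$ as some member of $B_L$ does, or $\chi(w)\le\theta^L\le\varepsilon_L$. Also $0\le\chi\le1$ and $\chi(t_{ab})=\theta$.

On $\Omega_1\times\Omega_2$, the functions $f_as$ have correlations $c_{ab}(w)\chi(w)$, and $F$ acts through a finite group. Their profile satisfies the stated bounds, and Lemma 1 applies. ∎

**Theorem 3.**

1. *$\mathcal K_k$ is the set of profiles of alignment systems. Each $R\in\mathcal K_k$ is the profile of a system in which every entry $R_{ab}$ equals $c_{ab}(g)$ for some $g$.*
2. *$\mathcal K_k\subseteq\mathcal K_k^L$, and every member of $\mathcal K_k^L$ is entrywise within $\varepsilon_L$ of a member of $\mathcal K_k$. In particular, $\mathcal K_k=\bigcap_L\mathcal K_k^L$ is convex.*

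**Proof:** Given a system, let $t_{ab}$ act as an element at which $c_{ab}$ is within $1/L$ of its supremum. Lemma 2 gives members of $\mathcal K_k$ that converge to the profile as $L\to\infty$. So the profile lies in $\mathcal K_k$.

Conversely, take a sequence of $k$-tuples of graphs witnessing $R\in\mathcal K_k$. For each tuple, let $t_{ab}$ act on vertex pairs through an optimal bijection for $G_a,G_b$. For a uniformly random pair $e$, the array $(x_{G_a}(ew))_{a\in[k],\,w\in F}$ has a law on the compact space $(\{\pm1\}^k)^F$. This law is invariant under the shifts $(\omega g)(w):=\omega(gw)$.

Pass to a weak subsequential limit, and let $f_a(\omega):=\omega_a(1)$. By (1), the limit satisfies $c_{ab}(w)\le c_{ab}(t_{ab})=R_{ab}$ for all $w\in F$. This proves the first part. Restricting the limit to $B_L$ shows that $R\in\mathcal K_k^L$, and Lemma 2 gives the rest of the second part. ∎

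## 4 The least eigenvalue is $-k/8$

Five graphs already suffice for indefiniteness. Take nine independent fair signs $\omega_j(t)$, for $j\in[3]$ and $t\in\mathbb Z_3$, with $\mathbb Z_3$ shifting $t$. Put $f_j:=\omega_j(0)$ for $j\le3$, and
$$f_4:=\operatorname{maj}\big(\omega_1(0),\omega_2(0),\omega_3(0)\big),\qquad f_5:=\operatorname{maj}\big(\omega_1(1),\omega_2(2),\omega_3(0)\big).$$
For distinct $j,j'\le3$ we have $R_{jj'}=0$ and $R_{j4}=R_{j5}=\frac12$. Every translate of $f_5$ shares exactly one input with $f_4$, so $R_{45}=\frac14$. The quadratic form of $R$ at $(1,1,1,-1,-1)$ is $-\frac12$. Each of the five graphs built in Lemma 1 is an Erdős–Rényi graph, apart from the $O(n)$ irregular pairs.

We now find how negative the eigenvalues can be. No assumption is made on densities.

**Lemma 4.** *If $R\in\mathcal A_k$ and $z\in[0,\infty)^k$, then $z^TRz\ge (Rz)_c^2$ for every $c\in[k]$.*

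**Proof:** By continuity, assume that $R$ is a strength matrix. Relabel the graphs so that the identity $\mathcal I$ aligns each of them optimally with $G_c$, and put $C_{ab}:=\mathfrak{str}(G_a,G_b,\mathcal I)$. By (1),
$$C_{ab}=\big(\langle x_{G_a},x_{G_b}\rangle-m_{G_a}m_{G_b}\big)\sum_{j\ge0}m_{G_a}^jm_{G_b}^j .$$
So $C$ is an entrywise product of positive semidefinite matrices, and is positive semidefinite. Also $C\le R$ entrywise, with equality in row $c$. By Cauchy–Schwarz,
$$(Rz)_c^2=(Cz)_c^2\le C_{cc}\,z^TCz\le z^TRz.\qquad∎$$

**Theorem 5.** *Every $R\in\mathcal A_k$ has least eigenvalue at least $-k/8$. If $k\ge16$ is a multiple of $8$, then some $R\in\mathcal K_k$ has the eigenvalue $-k/8$.*

**Proof:** Split $z\in\mathbb R^k$ into its positive and negative parts, $z=z_+-z_-$, with coordinate sums $\alpha$ and $\beta$. Since $R$ is entrywise nonnegative, we may assume $\alpha,\beta>0$. Put $s:=z_+^TRz_-$.

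Some $c$ has $(Rz_+)_c\ge s/\beta$, so Lemma 4 gives $z_+^TRz_+\ge s^2/\beta^2$. Likewise $z_-^TRz_-\ge s^2/\alpha^2$. Therefore
$$z^TRz\ge\frac{2s^2}{\alpha\beta}-2s\ge-\frac{\alpha\beta}2\ge-\frac{\|z\|_1^2}8\ge-\frac k8\|z\|_2^2.$$

For sharpness, put $r:=k/2$. The universal cover of the complete bipartite graph $K_{r,r}$ is an $r$-regular tree with vertices labeled by $[k]$. Its label-preserving automorphisms form a group $\Gamma$ that is transitive on each label class.

Section A of the Appendix constructs an automorphism-invariant random assignment of signs to this tree. The correlation $\chi_j$ of two signs at distance $j$ satisfies
$$\chi_1=\tfrac12,\qquad \chi_2=\frac{r/4-1}{r-1},\qquad|\chi_j|\le\chi_2\quad(j\ge2).$$
Let $f_a$ be the sign at a fixed vertex with label $a$. The profile equals $\chi_1$ for labels on opposite sides of $K_{r,r}$, and $\chi_2$ for distinct labels on the same side. It lies in $\mathcal K_k$ by Theorem 3. The vector that is $1$ on one side and $-1$ on the other has eigenvalue
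$$1+(r-1)\chi_2-r/2=-r/4=-k/8.\qquad∎$$

## 5 Membership in $\mathcal K_k$ is undecidable

We use the following theorem of Rote [13, Theorem 1(b)]. There are six fixed rational doubly stochastic $7\times7$ matrices $A_1,\dots,A_6$ for which it is undecidable, given a rational probability row vector $y$, whether
$$yA_{\sigma_1}\cdots A_{\sigma_l}e_1>\tfrac17$$
for some finite sequence $\sigma_1,\dots,\sigma_l$. When such a sequence exists, we say that $y$ *accepts*.

We first turn this problem into a question about a random process on a free group. Suppose we are given permutations $\pi_{\sigma,j}$ of $[q]$ for $\sigma\in[6]$ and $j\in[D]$, a row vector $\alpha\in[-1,1]^q$, and a column vector $\beta\in\{\pm1\}^q$. Let $M_\sigma$ be the transition matrix of the step $i\mapsto\pi_{\sigma,j}(i)$ with $j$ uniform in $[D]$.

In this section, $F$ is the free group on generators $t_{\sigma,j}$. Let $z_\sigma(w)$, for $\sigma\in[6]$ and $w\in F$, be independent uniform permutations of $[D]$. Because the Cayley graph of $F$ is a tree, the equations
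$$i(wt_{\sigma,j})=\pi_{\sigma,\,z_\sigma(w)(j)}\big(i(w)\big)\tag{2}$$
have exactly $q$ solutions $i:F\to[q]$, one for each value of $i(1)$. Choose one uniformly. Given $z$ and $i$, let the $X(w)$ be independent signs with means $\alpha_{i(w)}$, and put $Y(w):=\beta_{i(w)}$. The joint law of all these variables is shift-invariant.

**Lemma 6.** *One can fix $q$, $D$, the $\pi_{\sigma,j}$ and $\beta$, and compute a rational $\alpha$ from $y$, so that the following hold.*

* *(a) The product of any two different variables among the $X(w)$ and $Y(w)$ has mean in $[-\frac14,\frac14]$.*
* *(b) If the reduced word $w$ contains the inverse of a generator, then $\mathbb E[X(1)Y(w)]<0$.*
* *(c) If $w=t_{\sigma_1,j_1}\cdots t_{\sigma_l,j_l}$, then $\mathbb E[X(1)Y(w)]=\frac1q\alpha M_{\sigma_1}\cdots M_{\sigma_l}\beta$, and this number has the sign of $yA_{\sigma_1}\cdots A_{\sigma_l}e_1-\frac17$.*

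The proof is a matrix computation, given in Section B of the Appendix. By this lemma, $y$ fails to accept exactly when the profile entry for the pair $X(1),Y(1)$ is $0$. We now add further functions whose profile forces the relevant features of this process on any system that realizes it.

**Theorem 7.** *There is $k_0$ such that, for each fixed $k\ge k_0$, it is undecidable whether a given rational matrix belongs to $\mathcal K_k$.*

**Proof:** Repeating a row and the corresponding column does not affect membership, so one value of $k$ suffices. We compute from $y$ a rational matrix $R(y)$, of a fixed size $k_0$, that lies in $\mathcal K_{k_0}$ if and only if $y$ does not accept.

*Step 1: frames.* List the generators as $t_1,\dots,t_r$, where $r=6D$. For $0\le u<v\le r+1$, define
$$g_{uv}:=\begin{cases}t_u&\text{if }u\ge1\text{ and }v=r+1,\\ 1&\text{otherwise.}\end{cases}$$
Put $p:=1/(r+\frac32)$, and fix an integer $J\ge128/p^2$.

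At each site $w\in F$, add the following independent variables: a fair sign $\kappa_{uv}(w)$ for each $u<v$, a tag $\tau(w)$ uniform on $[J]$, and a selector for each $u\in\{0,\dots,r+1\}$. Let $F$ act by shifts on the space of all the variables. A variable written without a site means its value at site $1$.

Define the *frame* $f_u$ by letting its selector at site $1$ choose among

* $\kappa_{uv}(g_{uv})$ for $v>u$, and $\kappa_{vu}(1)$ for $v<u$, each with probability $p$;
* $X$ and $Y$, each with probability $p/4$.

The definitions and Lemma 6(a) give three estimates.

* For $u<v$, the value $\mathbb E[f_uf_v^w]$ is within $p^2/4$ of $p^2\mathbf 1\{w=g_{uv}\}$.
* For $w\ne1$, we have $|\mathbb E[f_uf_u^w]|\le p^2/4$.
* The values $\mathbb E[f_uX^w]$ and $\mathbb E[f_uY^w]$ are at least $3p/16$ when $w=1$, and at most $p/8$ otherwise.

So every pair consisting of two frames (possibly equal), or of a frame and one of $X,Y$, has a *designated* group element, namely $g_{uv}$ or $1$. The correlation at that element exceeds $0$, and exceeds the correlation at every other element, by at least $p^2/16$.

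*Step 2: variants and the matrix.* Put $\ell:=(i,z_1,\dots,z_6,X)$. A *cell* of frame $u$ is a level set $U$ of $(f_u,\ell,\tau)$. The cells partition the space, each has probability at most $1/J$, and their number does not depend on $y$. For each cell, define the *variant*
$$f_{u,U}:=f_u\,(1-2\cdot\mathbf 1_U).$$
Replacing one or both functions of a pair by variants changes each correlation by at most $4/J\le p^2/32$. So the designated element still maximizes the correlation, and the maximum is nonnegative.

Our $k_0$ functions are $X$, $Y$, the frames and all their variants. Let $R(y)$ have unit diagonal, entry $0$ for the pair $X,Y$, and the correlation at the designated element for every other pair. These correlations involve finitely many variables with a computable rational joint law, so $R(y)$ is rational and computable.

If $y$ does not accept, then Lemma 6(b,c) shows that $R(y)$ is the profile of this system. Hence $R(y)\in\mathcal K_{k_0}$ by Theorem 3.

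*Step 3: any realization has the same cell probabilities.* Conversely, suppose $R(y)\in\mathcal K_{k_0}$. By Theorem 3 it is the profile of a system in which all entries are attained. Denote the corresponding functions by $f'_X$, $f'_Y$, $f'_u$ and $f'_{u,U}$. Translate them so that the identity optimally aligns $f'_X$, $f'_Y$ and every frame with $f'_0$, and then so that it optimally aligns every variant with its own frame.

Put $U':=\{f'_{u,U}\ne f'_u\}$. The entry of $R(y)$ for $f_u,f_{u,U}$ gives $\mathbb P(U')=\mathbb P(U)$. For distinct cells $U,V$ of the same frame, the entry for $f_{u,U},f_{u,V}$ gives
$$1-2\mathbb P(U')-2\mathbb P(V')+4\mathbb P(U'\cap V')\le1-2\mathbb P(U)-2\mathbb P(V).$$
So the sets $U'$ belonging to frame $u$ form a partition, up to null sets.

On $U'$, define $\ell'_u$ and $s'_u$ to be the values that $\ell$ and $f_u$ take on $U$. Put $\zeta_u:=f'_us'_u$.

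*Step 4: any realization has the same transitions.* Fix $u<v$ and write $g:=g_{uv}$. Let $g'$ optimally align $f'_u$ and $f'_v$, with $g'=1$ when $u=0$. For cells $U$ of frame $u$ and $V$ of frame $v$, put
$$Q_{UV}:=\mathbb E\big[f_uf_v^{g}\,\mathbf 1_U\mathbf 1_V^{g}\big],\qquad Q'_{UV}:=\mathbb E\big[f'_u(f'_v)^{g'}\,\mathbf 1_{U'}\mathbf 1_{V'}^{g'}\big],\qquad\Delta:=Q'-Q.$$
Both $Q$ and $Q'$ sum to the entry of $R(y)$ for $f_u,f_v$, so the entries of $\Delta$ sum to $0$.

For the pairs $(f_{u,U},f_v)$, $(f_u,f_{v,V})$ and $(f_{u,U},f_{v,V})$, the primed correlation at $g'$ is at most the entry of $R(y)$, which is the unprimed correlation at $g$. Writing $\Delta_{U\bullet}$ and $\Delta_{\bullet V}$ for row and column sums, these three inequalities read
$$\Delta_{U\bullet}\ge0,\qquad\Delta_{\bullet V}\ge0,\qquad2\Delta_{UV}\le\Delta_{U\bullet}+\Delta_{\bullet V}.$$
Since the total is $0$, all row and column sums vanish. Then $\Delta\le0$ entrywise, and so $\Delta=0$.

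The unprimed frames are constant on their cells, so $|Q_{UV}|=\mathbb E[\mathbf 1_U\mathbf 1_V^g]$. Consequently
$$1=\sum_{U,V}|Q_{UV}|=\sum_{U,V}|Q'_{UV}|\le\sum_{U,V}\mathbb E\big[\mathbf 1_{U'}\mathbf 1_{V'}^{g'}\big]=1.$$
Equality must hold in each term. Thus the event $\{\mathbf 1_{U'}\mathbf 1_{V'}^{g'}=1\}$ has probability $|Q_{UV}|$, and on it $f'_u(f'_v)^{g'}$ almost surely has the sign of $Q_{UV}$. In other words,
$$\big(\ell'_u,(\ell'_v)^{g'}\big)\text{ has the law of }(\ell,\ell^{g}),\qquad\text{and}\qquad\zeta_u=\zeta_v^{g'}\ \text{ a.s.}\tag{3}$$

Taking $u=0$ in (3) shows that all the $\ell'_v$ equal one function $\ell'=(i',z'_1,\dots,z'_6,X')$, and that all the $\zeta_v$ equal one function $\zeta$. Taking $v=r+1$ and using (2), we obtain group elements $t'_{\sigma,j}$ such that, almost surely,
$$\zeta(\omega t'_{\sigma,j})=\zeta(\omega),\qquad i'(\omega t'_{\sigma,j})=\pi_{\sigma,\,z'_\sigma(\omega)(j)}\big(i'(\omega)\big).\tag{4}$$

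The entries for $f_{0,U},X$ similarly give $\mathbb E[f'_0f'_X\mathbf 1_{U'}]\ge\mathbb E[f_0X\mathbf 1_U]$ for every cell $U$ of frame $0$. The two sides have the same sum over $U$, so they are equal. The right side is $\pm\mathbb P(U)$, which forces $f'_X=\zeta X'$ almost surely. In the same way, $f'_Y=\zeta\beta_{i'}$.

*Step 5: averaging.* As $j$ runs through $[D]$, so does $z'_\sigma(\omega)(j)$. By (4), every $\gamma\in\mathbb R^q$ therefore satisfies
$$\frac1D\sum_{j}\gamma_{i'(\omega t'_{\sigma,j})}=(M_\sigma\gamma)_{i'(\omega)}\quad\text{a.s.}$$
Fix $\sigma_1,\dots,\sigma_l$, and write $w':=t'_{\sigma_1,j_1}\cdots t'_{\sigma_l,j_l}$. Average over $j_l$, then over $j_{l-1}$, and so on. Since $\zeta$ cancels and $\ell'$ has the law of $\ell$,
$$\frac1{D^l}\sum_{j_1,\dots,j_l}\mathbb E\big[f'_X(f'_Y)^{w'}\big]=\mathbb E\big[X'\,(M_{\sigma_1}\cdots M_{\sigma_l}\beta)_{i'}\big]=\frac1q\alpha M_{\sigma_1}\cdots M_{\sigma_l}\beta.$$
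Every term on the left is at most the entry of $R(y)$ for $X,Y$, which is $0$. By Lemma 6(c), $y$ does not accept. ∎

## 6 Arbitrary densities and polynomial inequalities

Alignment strengths alone can force a graph to have density near $\frac12$. Let $\Theta$ be the symmetric $5\times5$ matrix, indexed by $0,\dots,4$, with unit diagonal, $\Theta_{0c}=\frac12$ for $c\ge1$, and all other entries $0$.

**Lemma 8.** *If the strength matrices of a sequence of tuples $G_0,\dots,G_4$ tend to $\Theta$, then the density of $G_0$ tends to $\frac12$.*

**Proof:** Relabel so that the identity optimally aligns each $G_c$ with $G_0$. Let $\mu_a$ be the density of $G_a$, and put $\lambda_a:=\operatorname{artanh}(2\mu_a-1)$. By (1), the Pearson correlation of the edge indicators of $G_a$ and $G_b$ is
$$C_{ab}=\mathfrak{str}(G_a,G_b,\mathcal I)\cosh(\lambda_a-\lambda_b).$$
Since $C_{0c}\le1$, the differences $\lambda_a-\lambda_b$ stay bounded. Hence $C_{cc'}\le o(1)$ for distinct $c,c'\ge1$. Evaluating the positive semidefinite form $C$ at $(-2,1,1,1,1)$ gives
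$$0\le8-2\sum_{c=1}^4\cosh(\lambda_0-\lambda_c)+o(1).$$
So $\lambda_c-\lambda_0\to0$. With $v:=\mu_0(1-\mu_0)$, it follows that $\mu_c=\mu_0+o(v)$ and $\mu_a(1-\mu_b)+\mu_b(1-\mu_a)=(2+o(1))v$.

Measure a set of pairs by its fraction of all pairs, and let $\Lambda_c$ be the symmetric difference of the edge sets of $G_0$ and $G_c$. By (1), $\Lambda_c$ has measure $(1+o(1))v$, and $\Lambda_c\triangle\Lambda_{c'}$ has measure at least $(2-o(1))v$. Thus the four sets $\Lambda_c$ have pairwise intersections of measure $o(v)$.

Since $\mu_c=\mu_0+o(v)$, each $\Lambda_c$ has measure $(\frac12+o(1))v$ among the edges of $G_0$, and the same among its nonedges. So both $\mu_0$ and $1-\mu_0$ are at least $(2-o(1))\mu_0(1-\mu_0)$. This forces $\mu_0\to\frac12$. ∎

Recall that a set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities with real coefficients. The following is our main result.

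**Theorem 9.** *For each fixed $k\ge5k_0$, it is undecidable whether a given rational matrix belongs to $\mathcal A_k$. Moreover, $\mathcal K_k$ for $k\ge k_0$ and $\mathcal A_k$ for $k\ge5k_0$ are not semialgebraic.*

**Proof:** For a $k\times k$ matrix $R$ with unit diagonal, we claim that
$$R\in\mathcal K_k\iff R\otimes\Theta\in\mathcal A_{5k}.\tag{5}$$
Suppose $R$ is the profile of $f_1,\dots,f_k$. Adjoin an independent variable $\tau$, uniform on $[4]$ and fixed by the group. The functions $f_a(1-2\cdot\mathbf 1\{\tau=c\})$, for $c=0,\dots,4$, have profile $R\otimes\Theta$, so Theorem 3 gives the forward implication. Conversely, every diagonal block of $R\otimes\Theta$ is $\Theta$. By Lemma 8, the graphs indexed by $(a,0)$ have densities tending to $\frac12$, and their strength matrices tend to $R$.

Theorem 7 and (5), with repetition of rows and columns, give undecidability for $\mathcal A_k$. They also exhibit $\mathcal K_{k_0}$ as an affine section of $\mathcal A_k$. So it remains to show that $\mathcal K:=\mathcal K_k$ is not semialgebraic when $k\ge k_0$.

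Regard $\mathcal K$ as a convex subset of $\mathbb R^{\binom k2}$. It contains the origin and the unit coordinate vectors (use independent signs, repeating at most one), so it has interior points. Fix a rational interior point $R_0$, and a rational $\delta>0$ such that $\mathcal K$ contains the sup-norm ball of radius $\delta$ about $R_0$. By Theorem 3,
$$\mathcal K\subseteq\mathcal K_k^L\subseteq R_0+(1+\varepsilon_L/\delta)(\mathcal K-R_0).$$
Hence, for rational $R\ne R_0$, linear programming computes
$$t^*(R):=\max\{t:R_0+t(R-R_0)\in\mathcal K\}$$
to any accuracy. In particular, points with computable coordinates are dense in the boundary of $\mathcal K$.

Suppose $\mathcal K$ is semialgebraic. Then a nonzero polynomial vanishes on its boundary. For a given degree, vanishing at the computable boundary points is a homogeneous linear system over the field of computable reals. So some nonzero polynomial $P$ with computable coefficients vanishes on the boundary. Choose $R_0$ afresh so that $P(R_0)\ne0$.

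Given a rational $R\neq R_0$, expand $P(R_0+t(R-R_0))$ in powers of $t-1$. This is a nonzero polynomial that vanishes at $t^*(R)$. Its coefficients are rational linear combinations of the finitely many coefficients of $P$, so a fixed rational basis of their span lets us test each one for zero. We can therefore find the lowest nonzero coefficient, and compute $\eta>0$ such that no root satisfies $0<|t-1|<\eta$.

Approximating $t^*(R)$ to within $\eta/3$ now decides whether $t^*(R)\ge1$, that is, whether $R\in\mathcal K$. This contradicts Theorem 7. ∎

## 7 Discussion and future work

Similarities obtained by optimizing over alignments have long been known to be indefinite; see Vert [16] for the optimal assignment kernel and Jain and Obermayer [9] for graphs. The metric geometry of graphs up to relabeling is studied by Jain [8], and Khot and Naor [10] proved nonembeddability results for quotients of the Hamming cube. We know of no earlier sharp eigenvalue bound for graph matching, no description of the attainable matrices, and no undecidability theorem for them.

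The closest precedents for Theorem 3 are Euclidean. Lebedeva, Petrunin and Zolotov [12] characterize the images of subsets of Hilbert space under submetries by comparisons along trees. Zolotov [17] shows that quotients of Euclidean spaces by finite groups have the same finite subsets, up to arbitrarily small distortion, as several other classes of spaces. Lemma 4 is an analogue of the star inequality for nonnegatively curved spaces [11, 14].

Several ingredients come from elsewhere. The first step of Lemma 2 is the standard periodic approximation of invariant processes on free groups, as in Bowen [3]. Its second step adapts the $\mathbb Z/2$-homology covers of Arzhantseva, Guentner and Špakula [1]. Embedding signed matrices in stochastic ones, as in Section B, goes back to Turakainen [15]. Theorem 9 is in the spirit of the undecidability of inequalities between homomorphism densities [7], although its proof is different.

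Our results concern limits of strength matrices, and the constant $k_0$ is enormous. For $k\le4$ the set $\mathcal K_k$ is simple. The numbers $1-R_{ab}$ obey the triangle inequalities by composition of alignments, and for at most four points these inequalities and $0\le R_{ab}\le1$ imply membership in the cut polytope [2, 4]. So $\mathcal K_k$ is the nonnegative part of that polytope, and the five-graph example of Section 4 is the smallest possible at density $\frac12$. We do not know whether $\mathcal K_5$ is a polytope, or the least $k$ at which semialgebraicity fails. It would also be interesting to determine which matrices of total correlations occur when every pair of graphs is required to follow, after relabeling, the model of [5, 6] with independent, identically distributed Bernoulli parameters.

## References

1. G. Arzhantseva, E. Guentner, J. Špakula. Coarse non-amenability and coarse embeddings. *Geom. Funct. Anal.* 22, 2012.
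2. F. Barahona, A. R. Mahjoub. On the cut polytope. *Math. Programming* 36, 1986.
3. L. Bowen. Periodicity and circle packings of the hyperbolic plane. *Geom. Dedicata* 102, 2003.
4. M. Deza, M. Laurent. *Geometry of Cuts and Metrics.* Springer, 1997.
5. D. E. Fishkind et al. The phantom alignment strength conjecture. arXiv:2103.00624.
6. D. E. Fishkind, L. Meng, A. Sun, C. E. Priebe, V. Lyzinski. Alignment strength and correlation for graphs. arXiv:1808.08502.
7. H. Hatami, S. Norine. Undecidability of linear inequalities in graph homomorphism densities. *J. Amer. Math. Soc.* 24, 2011.
8. B. J. Jain. Geometry of graph edit distance spaces. arXiv:1505.08071.
9. B. J. Jain, K. Obermayer. Graph quantization. arXiv:1001.0921.
10. S. Khot, A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.* 334, 2006.
11. U. Lang, V. Schroeder. Kirszbraun's theorem and metric spaces of bounded curvature. *Geom. Funct. Anal.* 7, 1997.
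12. N. Lebedeva, A. Petrunin, V. Zolotov. Bipolar comparison. arXiv:1711.09423.
13. G. Rote. Probabilistic finite automaton emptiness is undecidable for a fixed automaton. arXiv:2412.05198.
14. K.-T. Sturm. Metric spaces of lower bounded curvature. *Expo. Math.* 17, 1999.
15. P. Turakainen. Generalized automata and stochastic languages. *Proc. Amer. Math. Soc.* 21, 1969.
16. J.-P. Vert. The optimal assignment kernel is not positive definite. arXiv:0801.4061.
17. V. Zolotov. Finite flat spaces. arXiv:1712.08177.

## Appendix

**Section A:** We construct the signs used in Theorem 5. Here $r\ge8$ is a multiple of $4$.

Give a root of the $r$-regular tree a fair sign, and mark a uniformly random set of $r/4$ of its edges. Moving outward, let each vertex mark a set of $r/4$ of its edges, uniformly among the sets that agree with the status of the edge to its parent. Signs change exactly across marked edges.

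Let $U$ be a finite subtree containing the root. Each admissible assignment of signs to $U$ and its neighbors has probability
$$\frac12\binom r{r/4}^{-|U|}\prod_{e\subseteq U}p_e^{-1},$$
where $p_e=\frac14$ for marked edges and $p_e=\frac34$ otherwise. This expression does not refer to the root. So the law is invariant under all automorphisms, and correlations depend only on distance.

The signs of the neighbors of a vertex sum to $r/2$ times its own sign. Hence $\chi_0=1$, $\chi_1=\frac12$, and
$$(r-1)\chi_{j+1}=\tfrac r2\chi_j-\chi_{j-1}\qquad(j\ge1).$$
This gives $\chi_2=(r/4-1)/(r-1)\ge\frac17$. Since $\frac r2\chi_2>\frac12$, we get $0<\chi_3\le\chi_2$. Finally, $r/2+1\le r-1$, so the recursion gives $|\chi_{j+1}|\le\max\{|\chi_j|,|\chi_{j-1}|\}$. Thus $|\chi_j|\le\chi_2$ for all $j\ge2$. ∎

**Section B:** We prove Lemma 6. Norms are Euclidean or operator norms.

*The matrices.* Put $\bar y:=y-\frac17\vec1^{\,T}$, so that $\|\bar y\|\le1$ and
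$$\bar yA_{\sigma_1}\cdots A_{\sigma_l}e_1=yA_{\sigma_1}\cdots A_{\sigma_l}e_1-\tfrac17.$$
In dimension $9=7+2$, define
$$T:=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad N_\sigma:=\tfrac12A_\sigma\oplus T,\qquad\hat y:=(\bar y,0,1),\qquad h:=\big(\tfrac35e_1^T,-\tfrac45,0\big)^T.$$
Then $\|N_\sigma\|\le2$, $\|\hat y\|\le\sqrt2$ and $\|h\|=1$.

Let $q:=2^9$. Let $W_0$ be the $9\times q$ matrix whose columns are all the sign vectors. Let $O$ be the rational Householder reflection taking the first coordinate vector to $h$, and put $W:=OW_0$. Then $W\vec1=0$ and $WW^T=qI$, and every column of $W$ has norm $3$. With $\epsilon:=\frac1{18}$, define
$$\beta:=W^Th,\qquad\alpha:=\tfrac1{20}\hat yW,\qquad M_\sigma:=\tfrac1q\big(\vec1\,\vec1^{\,T}+\epsilon W^TN_\sigma W\big).$$
Then $\beta\in\{\pm1\}^q$, every $|\alpha_i|\le\frac14$, and each $M_\sigma$ is rational and doubly stochastic.

Choose an integer $D\ge4/\epsilon^2$ that makes every $DM_\sigma$ integral. By the Birkhoff–König theorem, $DM_\sigma$ is a sum of $D$ permutation matrices $P_{\sigma,j}$. These define the $\pi_{\sigma,j}$.

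*Transitions along a word.* Let $K_w$ be the transition matrix from $i(1)$ to $i(w)$, for a reduced word $w$. By (2), each edge of the path spelling $w$ uses one variable $z_\sigma$, located at the tail of that edge. Two steps use the same variable exactly when they form a subword $t_{\sigma,j}^{-1}t_{\sigma,j'}$, necessarily with $j\ne j'$. Such subwords do not overlap, and each contributes the factor
$$E_\sigma:=\frac1{D(D-1)}\sum_{j\ne j'}P_{\sigma,j}^TP_{\sigma,j'}=\frac{DM_\sigma^TM_\sigma-I}{D-1}.$$
Every other letter contributes $M_\sigma$ if it is a generator and $M_\sigma^T$ if it is an inverse. By independence, $K_w$ is the product of these factors.

Put $\delta:=1/(D\epsilon^2)\le\frac14$. We have
$$M_\sigma W^T=\epsilon W^TN_\sigma,\qquad M_\sigma^TW^T=\epsilon W^TN_\sigma^T,\qquad E_\sigma W^T=\frac{D\epsilon^2}{D-1}W^T\big(N_\sigma^TN_\sigma-\delta I\big).$$
So $K_wW^T=W^TZ_w$, where $Z_w$ is a positive multiple of the corresponding product of factors $N_\sigma$, $N_\sigma^T$ and $N_\sigma^TN_\sigma-\delta I$. Each factor, taken with its scalar, has norm at most $\frac19$. Therefore
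$$\mathbb E[Y(1)Y(w)]=h^TZ_wh,\qquad\mathbb E[X(1)Y(w)]=\tfrac1q\alpha K_w\beta=\tfrac1{20}\hat yZ_wh.$$

*Part (a).* For $w\ne1$ we have $|h^TZ_wh|\le\frac19$. Any product involving some $X(w)$ has mean at most $\max_i|\alpha_i|\le\frac14$ in absolute value, by conditioning on all the other variables.

*Part (c).* Here $K_w=M_{\sigma_1}\cdots M_{\sigma_l}$. Since $(T^l)_{21}=0$,
$$\hat yN_{\sigma_1}\cdots N_{\sigma_l}h=\tfrac35\,2^{-l}\,\bar yA_{\sigma_1}\cdots A_{\sigma_l}e_1,$$
which has the stated sign.

*Part (b).* Suppose the product has $l$ factors, at least one of which is not of the form $N_\sigma$. In the $7\times7$ block every factor has norm at most $\frac12$, so this block contributes at most $\frac35\,2^{-l}$. In the $2\times2$ block the factors are among
$$T,\qquad T^T,\qquad\begin{pmatrix}1-\delta&1\\1&2-\delta\end{pmatrix}.$$
All three are entrywise nonnegative with diagonal entries at least $\frac34$, and the last two have $(2,1)$ entry $1$. So the $(2,1)$ entry of their product is at least $(\frac34)^l$, and this block contributes at most $-\frac45(\frac34)^l$. The sum of the two contributions is negative. ∎
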